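# Distributed EM on expander networks with rare transducer faults: lower bounds on the convergence time and an SNR threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many communication rounds the diffusion-averaging distributed Expectation-Maximization (DA-DEM) algorithm needs to reach the accuracy $O(N^{-1/2})$ of a centralized estimator. The $N$ sensors form a bounded-degree expander, have bounded i.i.d. regressors, and fail with probability $O(N^{-1/2})$, possibly zero. With the stepsize proposed for DA-DEM and any fixed value of its tuning constant, $\exp(\Omega(\sqrt N))$ rounds are necessary. We then consider all nonincreasing stepsize sequences below a fixed vanishing envelope, with an initial guess of the fault probability that does not depend on $N$. Above an explicit signal-to-noise ratio, every such sequence needs $\Omega(N)$ rounds, the same order as flooding the raw data. For a small enough initial guess this order is attained, whereas below the threshold $N^{\gamma}$ rounds suffice for any $\gamma>0$. For a scalar parameter with unit regressors, the threshold is about 4.1 dB.

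*Keywords:* Consensus averaging, distributed estimation, expectation-maximization, lower bounds, stepsize design, wireless sensor networks.

## 1. Introduction

A wireless sensor network can estimate a parameter without a fusion center by repeatedly averaging a few statistics among neighbors. If some transducers fail and report only noise, the network must also learn which observations to trust. Distributed schemes for this task have used hard decisions [3] and soft decisions [1, 2]. The DA-DEM algorithm of Silva Pereira, López-Valcarce and Pagès-Zamora [1] is of the second type. It estimates the fault probability and the noise variance along with the parameter, using one exchange per EM iteration and a vanishing stepsize.

The main theorem of [1] states that a stable fixed point of centralized EM also attracts DA-DEM locally, provided that the eigenvalues of the Jacobian lie strictly inside the unit circle. That theorem gives no convergence time, and the authors leave open whether an eigenvalue of magnitude one arises in practice. We show that, as the network grows, such an eigenvalue arises in the most ordinary situation: all or nearly all of the transducers work. We then determine how far stepsize design can improve the algorithm in this situation.

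The closest earlier results are of three kinds. Li, Wu, Du and Wang [4] prove geometric convergence of a similar network EM recursion, up to a bias proportional to the stepsize. They assume a contractive EM map, which fails here. Dwivedi et al. [5, 6] show that centralized EM slows down when a Gaussian mixture has a redundant component; no network is involved. Jakovetić, Xavier and Moura [7] prove a worst-case $\Omega(k^{-2/3})$ bound for the distributed gradient method with convex costs. Our bounds concern typical data from the statistical model, and they result from an interaction between the redundant component and the network.

Two effects compete. A healthy node whose reading happens to look like noise raises the fault estimate of its neighborhood, and this estimate feeds back into the node's own soft decision. The same mechanism lets a heterogeneous habitat sustain a dispersing population [8]. Meanwhile, each node slightly overfits its own reading, which makes the reading look healthy. The first effect wins above a threshold on the signal-to-noise ratio (SNR), and the second wins below it.

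Our results hold on bounded-degree expanders with bounded i.i.d. regressors and fault probability $O(N^{-1/2})$. They concern the number of rounds needed to reach accuracy $O(N^{-1/2})$ from a fixed initial guess, with probability arbitrarily close to one. In Table 1, *admissible* means nonincreasing and below a fixed vanishing envelope. The upper bounds require a small initial guess of the fault probability; the lower bounds do not.

**Table 1: Rounds needed for centralized accuracy**

| Stepsize | Below the threshold | Above the threshold |
|---|---|---|
| That of [1], any fixed tuning constant | $\exp(\Omega(\sqrt N))$ | $\exp(\Omega(\sqrt N))$ |
| Best admissible sequence | $O(N^\gamma)$ for any $\gamma>0$ | $\Theta(N)$ |
| Pulses separated by averaging | $O(\sqrt N\log N)$ | $O(\sqrt N\log N)$ |

Sec. 2 sets up the problem, and Sec. 3 examines the centralized iteration. Sec. 4 reduces DA-DEM to a scalar recursion, from which Sec. 5 derives the bounds. Sec. 6 evaluates the threshold and Sec. 7 concludes. Proofs are in the appendices.

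*Notation:* The Euclidean norm is $|\cdot|$. For a family $v=(v_1,\dots,v_N)$ of scalars or vectors, $\bar v=\langle v\rangle=\frac1N\sum_iv_i$ and $\|v\|_m=\langle|v|^m\rangle^{1/m}$. Families are multiplied node by node, and $N\times N$ matrices act on the node index. We write $\boldsymbol J=\frac1N\mathbf 1\mathbf 1^T$, and $\mathrm{vec}$ lists the distinct entries of a symmetric matrix. The positive constants $c,C$ may change from line to line and never depend on $N$ or on the round.

## 2. Problem statement

Node $i$ observes

$$y_i=a_i\boldsymbol h_i^T\boldsymbol x+w_i,\qquad i=1,\dots,N,\tag{1}$$

where $a_i$ is Bernoulli with mean $p$, $w_i\sim\mathcal N(0,\sigma^2)$, and all variables are independent. The unknown is $\boldsymbol\theta=(\boldsymbol x,\sigma^2,p)$. The nodes communicate through a deterministic weight matrix $\boldsymbol W$.

**Assumption 1.** *The matrix $\boldsymbol W$ is symmetric and nonnegative, with $\boldsymbol W\mathbf 1=\mathbf 1$. It has at most $D$ nonzero entries per row, and $\boldsymbol W-\boldsymbol J$ has spectral norm at most $\lambda$. The constants $D$ and $\lambda\in(0,1)$ do not depend on $N$.*

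**Assumption 2.** *The vector $\boldsymbol x\in\mathbb R^L\setminus\{\mathbf 0\}$ and $\sigma^2>0$ are fixed. The regressors are i.i.d. from a fixed distribution on a bounded subset of $\mathbb R^L\setminus\{\mathbf 0\}$, and $\boldsymbol\Gamma=\mathbb E\{\boldsymbol h_i\boldsymbol h_i^T\}$ is invertible. Moreover, $1-p\le\varrho/\sqrt N$ for a fixed $\varrho\ge0$.*

To describe DA-DEM, let

$$\boldsymbol f_i=(y_i^2,\,1,\,y_i\boldsymbol h_i,\,\mathrm{vec}\,\boldsymbol h_i\boldsymbol h_i^T),\qquad \boldsymbol t_i=(0,\,1,\,y_i\boldsymbol h_i,\,\mathrm{vec}\,\boldsymbol h_i\boldsymbol h_i^T).$$

The M-step maps a state $\boldsymbol\phi=(\phi^y,\phi^a,\boldsymbol\psi,\mathrm{vec}\,\hat{\boldsymbol\Gamma})$ to the estimates given by

$$\hat{\boldsymbol\Gamma}\hat{\boldsymbol x}=\boldsymbol\psi,\qquad\hat\sigma^2=\phi^y-\boldsymbol\psi^T\hat{\boldsymbol x},\qquad\hat p=\phi^a.\tag{2}$$

Write $q=1-\hat p$. The E-step gives node $i$ the posterior fault probability $qV_i(\boldsymbol\phi)$, where

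$$V_i(\boldsymbol\phi)=\frac{\Lambda_i}{1-q+q\Lambda_i},\qquad\Lambda_i=\exp\left\{\frac{(y_i-\boldsymbol h_i^T\hat{\boldsymbol x})^2-y_i^2}{2\hat\sigma^2}\right\}.\tag{3}$$

Let $r_{i,k}$ be this probability at round $k$, computed from the local state $\boldsymbol\phi_{i,k-1}$. The update of [1] is

$$\boldsymbol\phi_k=\boldsymbol W\big[(1-\alpha_k)\boldsymbol\phi_{k-1}+\alpha_k(\boldsymbol f-r_k\boldsymbol t)\big],\qquad\alpha_1=1.\tag{4}$$

We denote by $\hat{\boldsymbol\theta}_{i,k}$, $\hat{\boldsymbol x}_{i,k}$ and $q_{i,k}$ the estimates obtained from $\boldsymbol\phi_{i,k}$. The linear system in (2) is always consistent, being a set of weighted normal equations, and any solution may be used. If $\hat\sigma^2=0$, any $r_{i,k}\in[0,1]$ may be used.

The first E-step returns a common value $r_{i,1}=q_0\in(0,1)$, which we call the *initial guess*. The initialization of [1] gives $q_0=1/(1+e)$. Moving its prior value $1/2$ toward one makes $q_0$ as small as desired. We take $q_0$ independent of $N$ and set $\bar q_0=q_0$.

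The stepsize of [1] is

$$\alpha_k=\frac{\rho}{k+\rho-1},\qquad\rho>0.\tag{5}$$

More generally, fix an *envelope* $1>\alpha_2^*\ge\alpha_3^*\ge\cdots$ that tends to zero, however slowly, and does not depend on $N$. A stepsize sequence is *admissible* if it is nonincreasing and $0\le\alpha_k\le\alpha_k^*$ for $k\ge2$. It may depend on $N$, $\boldsymbol W$, $\boldsymbol\theta$ and all the data. The sequence (5) is admissible with itself as envelope.

The network has *centralized accuracy* at round $k$ if $\|\hat{\boldsymbol\theta}_k-\boldsymbol\theta\|_2\le C/\sqrt N$. This requires $\bar q_k\le(C+\varrho)/\sqrt N$, so we study

$$T(\varepsilon)=\inf\{k\ge1:\bar q_k\le\varepsilon\}.\tag{6}$$

## 3. Centralized EM near the fault-free solution

From now on, expectations refer to the model with $p=1$. The state $\boldsymbol\phi_\star=\mathbb E\{\boldsymbol f_i\}$ corresponds to the estimates $(\boldsymbol x,\sigma^2,1)$. Define

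$$R_i=V_i(\boldsymbol\phi_\star),\qquad\boldsymbol\mu=\mathbb E\{R_i\boldsymbol t_i\},\qquad\boldsymbol\nu=\mathbb E\{\nabla V_i(\boldsymbol\phi_\star)\}.$$

Since $R_i$ is the likelihood ratio of a faulty transducer to a healthy one, $\mathbb E\{R_i\}=1$.

The centralized EM map is $\boldsymbol\phi\mapsto\bar{\boldsymbol f}-q\langle V(\boldsymbol\phi)\boldsymbol t\rangle$. It fixes $\bar{\boldsymbol f}$, which corresponds to the least squares estimate with $\hat p=1$. The Jacobian there has rank one, with nonzero eigenvalue

$$\langle V(\bar{\boldsymbol f})\rangle=1+O_P(N^{-1/2}).$$

Thus the eigenvalue tends to the value excluded in [1, Theorem 2], and second-order terms govern the iteration.

Two constants describe these terms. With $s=\boldsymbol h_i^T\boldsymbol x/\sigma$ and $\ell=\boldsymbol h_i^T\boldsymbol\Gamma^{-1}\boldsymbol h_i$, let

$$F=\mathbb E\{e^{s^2}\}-1-\mathbb E\{s^2\}-\tfrac12\big(\mathbb E\{s^2\}\big)^2,\tag{7}$$

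$$B=\mathbb E\big\{e^{s^2}-1-2s^2-\tfrac12s^4-\ell(1+s^2)\big\}.\tag{8}$$

Their role is identified by the following lemma, proved in Appendix A.

**Lemma 1.** *Under Assumption 2,*

$$\boldsymbol\mu=(0,1,\mathbf 0,\mathrm{vec}\,\boldsymbol\Gamma),\qquad\boldsymbol\nu^T\boldsymbol\mu=F>0,$$

$$B=\operatorname{Var}R_i+\mathbb E\{\nabla V_i(\boldsymbol\phi_\star)^T(\boldsymbol f_i-\boldsymbol\phi_\star)\}.\tag{9}$$

*As $1/\sigma^2$ increases with everything else fixed, $B$ changes sign exactly once, from negative to positive.*

The two terms of (9) are the feedback and overfitting effects described in Sec. 1. The SNR threshold is the point at which $B=0$.

## 4. A scalar recursion for DA-DEM

The network enters the leading terms through one number. Let

$$\boldsymbol K=\sum_{j\ge1}(\boldsymbol W-\boldsymbol J)^j,\qquad G=\frac{\operatorname{tr}\boldsymbol K}{N}=\frac1N\sum_{j=2}^N\frac{\lambda_j}{1-\lambda_j},\tag{10}$$

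where $\lambda_2,\dots,\lambda_N$ are the eigenvalues of $\boldsymbol W$ other than one. We have $\lambda_j/(1-\lambda_j)\ge\lambda_j+\lambda_j^2/2$, $\operatorname{tr}\boldsymbol W\ge0$ and $\operatorname{tr}\boldsymbol W^2\ge N/D$. Therefore

$$\frac1{2D}-\frac3{2N}\le G\le\frac{\lambda}{1-\lambda}.\tag{11}$$

To account for changes of stepsize, put $\alpha_0=2$ and define

$$d_k=\sum_{n=1}^k\frac{\alpha_{n-1}-\alpha_n}{(k-n+1)^2},\qquad\beta_k=\alpha_k+d_k,\qquad\omega_k=\beta_k+\bar q_{k-1}^{1/2}+N^{-1/2}.$$

For an admissible sequence, $\beta_k$ is nonincreasing and

$$\sum_kd_k\le4,\qquad d_k\ge k^{-2},\qquad\alpha_{k-1}\le\beta_k\le\alpha_{\lceil k/2\rceil}+8k^{-2}.\tag{12}$$

The last bound follows by splitting the sum at $\lceil k/2\rceil$. In particular, $\beta_k\to0$ uniformly over admissible sequences. Finally, let

$$u_k=1/\bar q_k,\qquad\boldsymbol Q_k=\bar{\boldsymbol f}-\bar{\boldsymbol\phi}_k,\qquad\boldsymbol Z_k=u_k\boldsymbol Q_k-\boldsymbol\mu.$$

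Given $\eta\in(0,1)$, Appendix B defines an event $\mathcal E$ of probability at least $1-\eta$ that involves only the data and $\boldsymbol W$. The next two lemmas hold on $\mathcal E$, under Assumptions 1 and 2, for all large $N$ and all admissible sequences. Their constants may depend on $\eta$ and on the envelope, but not on $q_0$.

**Lemma 2.** *Fix $M\ge1$. There are $\delta,C_1,C>0$ such that the sequences $u_k^\pm=u_k\pm C_1|\boldsymbol Z_k|$ satisfy $|u_k^\pm-u_k|\le C\sqrt{u_k}$. Moreover, at every round $k\ge2$ with $\bar q_{k-1}\ge\beta_k^M$ and $\omega_k\le\delta$,*

$$\pm\big(u_k^\pm-u_{k-1}^\pm-F\alpha_k+BG\alpha_k^2u_{k-1}\big)\le C\alpha_k\big[\omega_k+(\alpha_k\omega_k+d_k+N^{-1/2})u_{k-1}\big],\tag{13}$$

$$|\boldsymbol Z_k|\le(1-\alpha_k/2)|\boldsymbol Z_{k-1}|+C\alpha_k\omega_k,\qquad\bar q_k\ge(1-\alpha_k/2)\bar q_{k-1}.\tag{14}$$

The proof is in Appendix B. Without its error terms, (13) reads

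$$u_k-u_{k-1}\approx F\alpha_k-BG\alpha_k^2u_{k-1}.\tag{15}$$

When $B>0$, small steps make little progress, while large steps sustain a spurious fault probability of about $BG\alpha_k/F$. To turn this into a lower bound, we must rule out that $\bar q_k$ collapses early and leaves the range covered by Lemma 2. This is done in Appendix C.

**Lemma 3.** *If $B>0$, then $\bar q_k\ge c\min\{q_0,\beta_{k+1}^4\}$ for $1\le k\le N$.*

## 5. Convergence time analysis

We start with the original stepsize. The two lower bounds and their corollary are proved in Appendix D.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $\rho>0$ and $q_0,\eta\in(0,1)$. There are $A,\varepsilon_0>0$ such that, for all large $N$, with probability at least $1-\eta$, DA-DEM with stepsize (5) satisfies*

$$T(\varepsilon)\ge\exp\left\{\frac{1-\eta}{F\rho\,\varepsilon}\right\}\qquad\text{for all }\varepsilon\in[A/\sqrt N,\varepsilon_0].\tag{16}$$

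A more slowly decaying stepsize can do much better. Above the threshold, however, the improvement has a limit.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $B>0$, and fix an envelope and $q_0,\eta\in(0,1)$. There are $A,\varepsilon_0>0$ such that, for all large $N$, with probability at least $1-\eta$, every admissible stepsize sequence satisfies*

$$T(\varepsilon)\ge(1-\eta)\frac{2BG}{F^2\varepsilon^2}\qquad\text{for all }\varepsilon\in[A/\sqrt N,\varepsilon_0].\tag{17}$$

Taking $\varepsilon$ of order $N^{-1/2}$ and using (11) gives the lower bounds in Table 1. For comparison, $O(N)$ rounds suffice to deliver every observation to every node along a spanning tree, with messages shorter than those of DA-DEM.

The delay also affects the parameter of interest.

**Corollary 1.** *In either theorem, $A$, $\varepsilon_0$ and a further constant $c>0$ can be chosen so that the following holds on the same event. At every round $k$ smaller than the stated bound, either $\bar q_k>\varepsilon_0$ or*

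$$\frac1N\sum_{i=1}^N|\hat{\boldsymbol x}_{i,k}-\boldsymbol x|\ge c\,\varepsilon.$$

The last result, proved in Appendix E, shows that the constant in (17) is exact. It also shows that neither the sign condition nor monotonicity can be dropped.

**Theorem 3.** *Let Assumptions 1 and 2 hold and fix $\eta\in(0,1)$. Each of the following holds with probability at least $1-\eta$, for every sufficiently small fixed $q_0$ and all large $N$.*

*(a) Let $B>0$ and $\alpha_k=\min\{a,(2BGk)^{-1/2}\}$ for $k\ge2$, where $a>0$ is a sufficiently small constant depending on $q_0$. There are $A,\varepsilon_0>0$ such that*

$$T(\varepsilon)\le(1+\eta)\frac{2BG}{F^2\varepsilon^2}\qquad\text{for all }\varepsilon\in[A/\sqrt N,\varepsilon_0],$$

*and centralized accuracy is reached within $O(N)$ rounds.*

*(b) Let $B<0$ and let $\gamma\in(0,1/4)$ be fixed in advance. Take $\alpha_k=N^{-\gamma}$ for $2\le k\le N^{3\gamma}$ and $\alpha_k=0$ afterwards. Centralized accuracy is reached within $N^{3\gamma}+O(\log N)$ rounds.*

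*(c) Let $B$ be arbitrary, and let $a\in(0,1]$, possibly depending on $N$. After the first round, alternate $\lceil C\log N\rceil$ rounds of stepsize zero with one round of stepsize $a$, where $C$ is large enough. Centralized accuracy is reached within $O(a^{-1}\sqrt N\log N)$ rounds.*

The sequences in (a) and (b) are admissible for the envelope $k^{-1/3}$. With $a=1$, the sequence in (c) is the older strategy of running consensus within each EM iteration [9, 10], whose communication cost motivated DA-DEM. Above the threshold, and from the same small initial guess, it is faster than every admissible sequence by a factor $\Omega(\sqrt N/\log N)$. The choice $a=1/\log N$ shows that nearly all of this advantage survives with vanishing steps.

## 6. Evaluation of the threshold

Take $L=1$ and $h_i=1$, so that $s^2=x^2/\sigma^2$ is the SNR. Then

$$F=e^{s^2}-1-s^2-\tfrac12s^4,\qquad B=e^{s^2}-2-3s^2-\tfrac12s^4.$$

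The threshold is $s^2\approx2.563$, or $4.09$ dB, for every network satisfying Assumption 1. Table 2 evaluates these formulas.

**Table 2: Constants of the scalar model**

| $s^2$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $F$ | 0.218 | 2.389 | 11.586 | 41.598 |
| $B$ | −2.782 | −2.611 | 4.586 | 32.598 |

The factors $1/F$ and $B/F^2$ become small at high SNR, so the bounds are then informative only for very large networks. Our results do not conflict with the simulations of [1], which use $p=0.7$ and $p=0.9$.

## 7. Conclusion

On bounded-degree expanders with rare faults, DA-DEM with its original stepsize needs exponentially many rounds in $\sqrt N$ to match a centralized estimator. Above an explicit SNR, no admissible stepsize brings this below order $N$. From a small initial guess that order is attained, while below the threshold an arbitrarily small power of $N$ suffices.

The analysis does not cover the best admissible sequence at $B=0$, networks without a uniform spectral gap, or unbounded regressors. It also excludes stepsizes with no fixed vanishing envelope, such as (5) with $\rho$ growing with $N$.

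## Appendix A. Proof of Lemma 1

Rescale so that $\sigma=1$, and drop the index $i$. Then $y=s+w$ and $R=\exp(-s^2/2-sw)$. Given $\boldsymbol h$, weighting by $R$ changes the law of $w$ to $\mathcal N(-s,1)$. This gives the value of $\boldsymbol\mu$ and $\operatorname{Var}R=\mathbb E\{e^{s^2}\}-1$.

By (3), the derivative of $V$ at $\boldsymbol\phi_\star$ in any direction is

$$\dot V=R\big[-(R-1)\dot q-w\,\boldsymbol h^T\dot{\boldsymbol x}+(s^2/2+sw)\dot v\big],\tag{A.1}$$

where $\dot q,\dot{\boldsymbol x},\dot v$ are the derivatives of $q,\hat{\boldsymbol x},\hat\sigma^2$.

In the direction $-\boldsymbol\mu$, (2) gives $\dot q=1$, $\dot{\boldsymbol x}=\boldsymbol x$ and $\dot v=-\mathbb E\{s^2\}$. Hence

$$-\boldsymbol\nu^T\boldsymbol\mu=-\operatorname{Var}R+\mathbb E\{s^2\}+\tfrac12(\mathbb E\{s^2\})^2=-F.$$

Jensen's inequality and $\mathbb E\{s^2\}>0$ give $F>0$.

In the direction $\boldsymbol f-\boldsymbol\phi_\star$, we get $\dot q=0$, $\dot{\boldsymbol x}=\boldsymbol\Gamma^{-1}\boldsymbol hw$ and $\dot v=w^2-1$. The first three moments of $\mathcal N(-s,1)$ are $-s$, $1+s^2$ and $-s^3-3s$. Thus

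$$\mathbb E\{\dot V\mid\boldsymbol h\}=-\ell(1+s^2)-2s^2-\tfrac12s^4,$$

which proves (9).

Finally, replacing $s^2$ by $zs^2$ turns $B$ into

$$\mathbb E\Big\{\sum_{n\ge3}\frac{(zs^2)^n}{n!}-zs^2-\ell(1+zs^2)\Big\}.$$

This is convex in $z\ge0$, equals $-L$ at zero, and tends to infinity. It therefore changes sign exactly once. ∎

## Appendix B. Proof of Lemma 2

We expand the disagreement among nodes to first order, using $\boldsymbol K$ as a corrector. This adapts the perturbed test function technique of stochastic approximation [11]. Write $\tilde{\boldsymbol W}=\boldsymbol W-\boldsymbol J$, so that $\tilde{\boldsymbol W}(\boldsymbol I+\boldsymbol K)=\boldsymbol K$.

*Step 1: the event $\mathcal E$.* Choose $\delta_0\le1/2$ so that the M-step is smooth, with $\hat\sigma^2\ge\sigma^2/2$, on the convex set

$$\mathcal U=\{\boldsymbol\phi:|\boldsymbol\phi-\boldsymbol\phi_\star|\le\delta_0,\ q\ge0\}.$$

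On $\mathcal U$, the function $V_i$ and its first two derivatives are bounded by $E_i=Ce^{C|y_i|}$. We take $C$ so large that also $|\boldsymbol f_i|\le E_i$. All moments of $E_i$ are finite. Write $\nabla V=\nabla V(\boldsymbol\phi_\star)$, and let $\mathcal E$ be the event that:

1. $\|E\|_m\le C(m)$ for every integer $m\ge1$;
2. the averages of $\boldsymbol f$, $R\boldsymbol t$ and $\nabla V$ are within $CN^{-1/2}$ of their expectations;
3. $|\langle R\,\boldsymbol KR\rangle+\langle\nabla V^T\boldsymbol K\boldsymbol f\rangle-BG|\le CN^{-1/2}$.

Suppose first that $p=1$. Large constants make the failure probability of the first two conditions arbitrarily small, by Markov's inequality with a union bound over $m$, and by Chebyshev's inequality.

For the third, consider i.i.d. pairs $(X_i,Y_i)$ with finite fourth moments. They may be centered in $\langle X\boldsymbol KY\rangle$, because $\boldsymbol K$ is symmetric and $\boldsymbol K\mathbf 1=\mathbf 0$. This average then has mean $G\operatorname{Cov}(X_i,Y_i)$ and variance at most $CN^{-2}\sum_{i,j}K_{ij}^2\le C/N$. Now apply (9).

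For $1-p\le\varrho/\sqrt N$, the density of the data relative to the case $p=1$ is $\prod_i(p+(1-p)R_i)$. Its second moment is

$$\big(1+(1-p)^2\operatorname{Var}R_i\big)^N\le e^{\varrho^2\operatorname{Var}R_i}.$$

By Cauchy–Schwarz, the constants can again be chosen so that $\Pr(\mathcal E)\ge1-\eta$. All remaining arguments are deterministic on $\mathcal E$.

*Step 2: slowly decaying sequences.* Call a nonnegative sequence $b_k$ *slow* if, for every $\kappa>0$, we have $b_{k-j}\le C(\kappa)e^{\kappa j}b_k$, uniformly over admissible stepsizes. Sums, products and positive powers of slow sequences are slow. For fixed $\vartheta\in(0,1)$, a slow sequence satisfies

$$\sum_{j\ge0}\vartheta^jb_{k-j}\le Cb_k.\tag{B.1}$$

The definitions give $d_{k-j}\le(j+1)^2d_k$ and $\beta_{k-j}\le(j+1)^2\beta_k$, so both sequences are slow. Any nonnegative sequence with $b_k\ge(1-\alpha_k)b_{k-1}$ for $k\ge2$ is slow as well, since

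$$b_{k-j}\le b_k\prod_{n=2}^{j+1}(1-\alpha_n^*)^{-1}.$$

This covers $\bar q_k$, and hence $\omega_k$ is slow.

*Step 3: the local states.* Averaging (4) gives

$$\boldsymbol Q_k=(1-\alpha_k)\boldsymbol Q_{k-1}+\alpha_k\langle r_k\boldsymbol t\rangle,\qquad\bar q_k=(1-\alpha_k)\bar q_{k-1}+\alpha_k\langle r_k\rangle.\tag{B.2}$$

Thus $\boldsymbol Q_k=\langle\tilde r\boldsymbol t\rangle$ for a family $\tilde r$ with values in $[0,1]$ and mean $\bar q_k$. By Cauchy–Schwarz,

$$|\boldsymbol Q_k|\le C\bar q_k^{1/2},\qquad|\boldsymbol Z_k|\le C\sqrt{u_k}.\tag{B.3}$$

The disagreement $\boldsymbol\zeta_k=\boldsymbol\phi_k-\bar{\boldsymbol\phi}_k$, with $\boldsymbol\zeta_0=\mathbf 0$, obeys

$$\boldsymbol\zeta_k=\tilde{\boldsymbol W}\big[\boldsymbol\zeta_{k-1}+\alpha_k(\boldsymbol f-r_k\boldsymbol t-\boldsymbol\zeta_{k-1})\big].$$

Since $\boldsymbol W$ is doubly stochastic, (4) gives $\|\boldsymbol\phi_k\|_m\le\|E\|_m$. For $m\ge2$, the Riesz–Thorin inequality [12] states that

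$$\|\boldsymbol A\|_{m\to m}\le\|\boldsymbol A\|_{2\to2}^{2/m}\|\boldsymbol A\|_{\infty\to\infty}^{1-2/m}.$$

It gives $\|\tilde{\boldsymbol W}^j\|_{m\to m}\le2\lambda^{2j/m}$. Hence $\boldsymbol K$ is bounded in each of these norms, and (B.1) yields $\|\boldsymbol\zeta_k\|_m\le C\beta_k$. Consequently, for each fixed $m$ and $k\ge2$,

$$\|\boldsymbol\phi_{k-1}-\boldsymbol\phi_\star\|_m\le C(\beta_k+|\boldsymbol Q_{k-1}|+N^{-1/2})\le C\omega_k.\tag{B.4}$$

*Step 4: the E-step.* Call node $i$ *regular* at round $k\ge2$ if $\boldsymbol\phi_{i,k-1}\in\mathcal U$ and $E_i\le\beta_k^{-1/2}$. Let $\chi_k$ be the indicator of the other nodes.

For large $N$ we have $|\bar{\boldsymbol f}-\boldsymbol\phi_\star|\le\delta_0/2$. Also $\|\boldsymbol\phi_{k-1}-\bar{\boldsymbol f}\|_m\le C(\beta_k+\bar q_{k-1}^{1/2})$ for every fixed $m$. Markov's inequality with a high moment therefore gives, for any fixed $m$ and $M'\ge3$,

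$$\|\chi_k\|_m\le Cb_k,\qquad b_k:=\beta_k^{M'}+\bar q_{k-1}^{M'}.\tag{B.5}$$

Set $V_{i,k}=V_i(\boldsymbol\phi_{i,k-1})$ at regular nodes and $V_{i,k}=0$ elsewhere. Then

$$r_k=V_kq_{k-1}+e_k,\qquad0\le e_k\le\chi_k,\qquad\alpha_k|V_k-1|\le\beta_k^{1/2}.\tag{B.6}$$

Moreover, $|V_k-R|\le E(|\boldsymbol\phi_{k-1}-\boldsymbol\phi_\star|+\chi_k)$ and $q_{k-1}\le|\boldsymbol\phi_{k-1}-\boldsymbol\phi_\star|$. Hölder's inequality gives

$$\|V_k-R\|_m+\|r_k\|_m\le C\omega_k.\tag{B.7}$$

The family $\boldsymbol\Delta_k=\boldsymbol\zeta_k-\alpha_k\boldsymbol K\boldsymbol f$ satisfies

$$\boldsymbol\Delta_k=\tilde{\boldsymbol W}\big[\boldsymbol\Delta_{k-1}+(\alpha_{k-1}-\alpha_k)\boldsymbol K\boldsymbol f-\alpha_k(r_k\boldsymbol t+\boldsymbol\zeta_{k-1})\big].$$

Since $\|\boldsymbol\Delta_1\|_2\le C=Cd_1$, (B.1) gives $\|\boldsymbol\Delta_k\|_2\le C(d_k+\beta_k\omega_k)$.

Define

$$\xi_k=(\beta_k+|\boldsymbol Q_{k-1}|)\omega_k+d_k+N^{-1/2}.$$

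Note that $b_k\le C\xi_k$ and $\xi_k\le C\omega_k$, because $\bar q_{k-1}\le|\boldsymbol Q_{k-1}|\le C\omega_k$. Taylor's theorem, (B.4) and (B.5) give

$$\|V_k-R-\nabla V^T(\boldsymbol\phi_{k-1}-\boldsymbol\phi_\star)\|_1\le C\xi_k.$$

In this estimate, substitute

$$\boldsymbol\phi_{k-1}-\boldsymbol\phi_\star=(\bar{\boldsymbol f}-\boldsymbol\phi_\star)-\boldsymbol Q_{k-1}+\alpha_{k-1}\boldsymbol K\boldsymbol f+\boldsymbol\Delta_{k-1}.$$

Put $g=\boldsymbol KR$. Using (B.7), the definition of $\mathcal E$ and $\alpha_{k-1}-\alpha_k\le d_k$, we obtain

$$\langle V_k(1+\alpha_{k-1}g)\rangle=1+BG\alpha_k-\boldsymbol\nu^T\boldsymbol Q_{k-1}+O(\xi_k).\tag{B.8}$$

*Step 5: the spatial profile of the fault estimates.* Consider nonnegative families satisfying, for $k>k_0\ge1$,

$$z_k=\boldsymbol W\big[(1-\alpha_k)z_{k-1}+\alpha_k(V_kz_{k-1}+\iota e_k)\big],\qquad\iota\in\{0,1\}.\tag{B.9}$$

The case $\iota=1$ includes $z=q$, and the case $\iota=0$ will be used in Appendix C. In both cases $\bar z_k$ is slow.

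Let $v_k=z_k-\bar z_k(1+\alpha_kg)$. Since $\tilde{\boldsymbol W}(g+R)=g$, direct substitution gives

$$\begin{aligned}v_k={}&\tilde{\boldsymbol W}\big[(1+\alpha_k(V_k-1))v_{k-1}+\iota\alpha_ke_k\big]-\alpha_k(\bar z_k-\bar z_{k-1})g\\&+\bar z_{k-1}\tilde{\boldsymbol W}\big[(\alpha_{k-1}-\alpha_k)g+\alpha_k(V_k-R)+\alpha_k\alpha_{k-1}(V_k-1)g\big].\end{aligned}$$

Also $|\bar z_k-\bar z_{k-1}|\le C\alpha_k(\bar z_{k-1}+\|v_{k-1}\|_2+\iota b_k)$. By (B.6) and (B.7),

$$\|v_k\|_2\le(\lambda+C\beta_k^{1/2})\|v_{k-1}\|_2+C(d_k+\beta_k\omega_k)\bar z_{k-1}+C\iota b_k.$$

Let $\vartheta=(1+\lambda)/2$. Because $\beta_k\to0$ uniformly, any product of $j$ consecutive factors $\lambda+C\beta_k^{1/2}$ is at most $C\vartheta^j$. Hence

$$\|v_k\|_2\le C\big[(d_k+\beta_k\omega_k)\bar z_k+\iota b_k+\vartheta^{k-k_0}\|z_{k_0}\|_2\big].\tag{B.10}$$

Apply this to $z=q$ with $k_0=1$. The family $q_1$ is constant, so the last term is $O(d_k\bar q_k)$, by slowness and $d_k\ge k^{-2}$. Combining (B.6)–(B.8) and (B.10), and absorbing $\bar q_{k-1}^{M'}$ into the relative errors, gives

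$$\langle r_k\rangle=\bar q_{k-1}\big[1+BG\alpha_k-\boldsymbol\nu^T\boldsymbol Q_{k-1}+O(\xi_k)\big]+O(\beta_k^{M'}),\tag{B.11}$$

$$\langle r_k\boldsymbol t\rangle=\bar q_{k-1}\big[\boldsymbol\mu+O(\omega_k)\big]+O(\beta_k^{M'}).\tag{B.12}$$

These two estimates hold at every round $k\ge2$.

*Step 6: the recursion.* Take $M'=M+2$. If $\bar q_{k-1}\ge\beta_k^M$, the additive errors are $O(\bar q_{k-1}\beta_k^2)$ and can be absorbed too. By (B.2),

$$\bar q_k=\bar q_{k-1}(1+\alpha_kX_k),\qquad X_k=BG\alpha_k-\boldsymbol\nu^T\boldsymbol Q_{k-1}+O(\xi_k).$$

For small $\delta$ we have $|X_k|\le C\omega_k\le1/2$, which is the second part of (14). Furthermore,

$$\bar q_k\boldsymbol Z_k=\bar q_{k-1}\big[(1-\alpha_k)\boldsymbol Z_{k-1}+O(\alpha_k\omega_k)\big].$$

Since $(1-\alpha_k)/(1-\alpha_k/2)\le1-\alpha_k/2$, the first part follows.

Next, $X_k^2\le C\xi_k$, so that $u_k=u_{k-1}(1-\alpha_kX_k+O(\alpha_k\xi_k))$. Insert $u_{k-1}\boldsymbol Q_{k-1}=\boldsymbol\mu+\boldsymbol Z_{k-1}$ and $\boldsymbol\nu^T\boldsymbol\mu=F$. For some constant $C_2$,

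$$|u_k-u_{k-1}-F\alpha_k+BG\alpha_k^2u_{k-1}|\le C_2\alpha_k\big[|\boldsymbol Z_{k-1}|+\omega_k+(\alpha_k\omega_k+d_k+N^{-1/2})u_{k-1}\big].$$

With $C_1=2C_2$, the first part of (14) cancels the term in $|\boldsymbol Z_{k-1}|$ and yields (13). The bound on $|u_k^\pm-u_k|$ follows from (B.3). ∎

## Appendix C. Proof of Lemma 3

Suppose that $k\le N$ and $\bar q_k<\beta_{k+1}^4$. Let $k_0\ge1$ be the smallest index such that $\bar q_n<\beta_{n+1}^4$ for all $n\in[k_0,k]$.

If $k_0=1$, the family $q_{k_0}$ is constant and equal to $q_0$. Otherwise $\bar q_{k_0}\ge(1-\alpha_2^*)\beta_{k_0}^4$, and we apply (B.10) to $q$, started at round one, with $M'=4$. In both cases,

$$\bar q_{k_0}\ge c\min\{q_0,\beta_{k+1}^4\},\qquad\|q_{k_0}\|_2\le C\bar q_{k_0}.\tag{C.1}$$

Let $z$ solve (B.9) with $\iota=0$ and $z_{k_0}=q_{k_0}$, where $V_n$ is still computed from the actual states. All coefficients are nonnegative, so $z_n\le q_n$.

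For $k_0<n\le k$, (B.3) gives $|\boldsymbol Q_{n-1}|\le C\beta_n^2$. Therefore

$$|\boldsymbol Q_{n-1}|+\xi_n\le C(\alpha_n^2+d_n+N^{-1/2}).$$

By (B.8), (B.10), (C.1) and the slowness of $\bar z_n$,

$$\frac{\bar z_n}{\bar z_{n-1}}\ge1+BG\alpha_n^2-C\alpha_n\big(\alpha_n^2+d_n+N^{-1/2}+\vartheta^{(n-k_0)/2}\big).$$

The envelope and (11) ensure that $C\alpha_n\le BG/2$ for all but a bounded number of $n$. For those $n$,

$$BG\alpha_n^2-C\alpha_n^3-C\alpha_nN^{-1/2}\ge-C/N.$$

Using (12) and $k\le N$, we conclude that $\bar z_n/\bar z_{n-1}\ge1-\gamma_n$, where $\gamma_n\ge0$ and $\sum_{n=k_0+1}^k\gamma_n\le C$. Each ratio is also at least $1-\alpha_2^*>0$, and is therefore at least $e^{-C\gamma_n}$. Hence $\bar q_k\ge\bar z_k\ge c\bar q_{k_0}$, and (C.1) completes the proof. ∎

## Appendix D. Proofs of Theorems 1 and 2 and Corollary 1

We work on $\mathcal E$. Constants may now depend on $q_0$.

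*Common part.* For the stepsize (5),

$$\bar q_k\ge q_0\prod_{n=2}^k(1-\alpha_n)\ge ck^{-\rho},\qquad\beta_k\le C/k.$$

Thus $\bar q_{k-1}\ge\beta_k^{\rho+1}$ for all $k$ beyond a constant. In the setting of Theorem 2, Lemma 3 gives $\bar q_{k-1}\ge\beta_k^5$ for all $k\le N$ beyond a constant. There we take $A$ so large that the right-hand side of (17) is at most $N$, so that later rounds play no role.

Fix a small $\tau>0$. We choose a large $U$, and then $A$ large and $\varepsilon_0$ small. Since $\bar q_k\ge q_0\prod_{n=2}^k(1-\alpha_n^*)$, the inequality $u_k>U$ forces $k$ to exceed a bound that tends to infinity with $U$. Consequently, Lemma 2 applies whenever $u_{k-1}>U$, and $\omega_k$ is as small as we wish for large $U$ and $N$.

Let $T=T(\varepsilon)$. We may assume $T<\infty$, and $T\le N$ in Theorem 2. Let $k_1$ be the smallest index such that $u_k>U$ throughout $[k_1,T]$. Then $u_{k_1}\le U/(1-\alpha_2^*)$, so $u_{k_1}^+\le CU$. For $k_1<k\le T$ we have $U<u_{k-1}<1/\varepsilon\le\sqrt N/A$, and (13) gives

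$$u_k^+-u_{k-1}^+\le(F+\tau)\alpha_k-(BG-\tau)\alpha_k^2u_{k-1}+C\alpha_kd_ku_{k-1}.\tag{D.1}$$

By (12), $\sum_{k>k_1}\alpha_kd_k\le4\alpha_{k_1}^*$, which tends to zero as $U\to\infty$.

*Theorem 1.* For (5), the sum $\sum_{k>k_1}\alpha_k^2$ also tends to zero as $U\to\infty$, and $\sum_{k=3}^T\alpha_k\le\rho\log T$. Summing (D.1) yields

$$1/\varepsilon\le u_T^+\le CU+(F+\tau)\rho\log T+\tau/\varepsilon.$$

Take $\varepsilon_0\le\tau/(CU)$. For $\tau$ small enough, this is (16).

*Theorem 2.* Take $\tau<BG$ and maximize the first two terms of (D.1) over $\alpha_k$:

$$u_k^+-u_{k-1}^+\le D_k:=\frac{(F+\tau)^2}{4(BG-\tau)u_{k-1}}+C\alpha_kd_ku_{k-1}.$$

For large $U$ we have $u_{k-1}^+\le(1+\tau)u_{k-1}$ and $D_k\le\tau u_{k-1}$. Therefore

$$(u_k^+)^2-(u_{k-1}^+)^2\le(2+3\tau)u_{k-1}D_k.$$

Summation gives

$$\frac1{\varepsilon^2}\le CU^2+\frac{(2+3\tau)(F+\tau)^2}{4(BG-\tau)}\,T+\frac{\tau}{\varepsilon^2}.$$

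Take $\varepsilon_0^2\le\tau/(CU^2)$. For $\tau$ small enough, this is (17).

*Corollary 1.* Let $k$ be smaller than the stated bound and suppose $\bar q_k\le\varepsilon_0$. The theorem gives $\bar q_k>\varepsilon$. Define $k_1$ as above, with $k$ in place of $T$. The second part of (14) shows that

$$\prod_{n=k_1+1}^k(1-\alpha_n/2)\le\bar q_k/\bar q_{k_1}\le CU\varepsilon_0.$$

The first part of (14), together with (B.3), then gives

$$|\boldsymbol Z_k|\le CU^{3/2}\varepsilon_0+C\max_{k_1<n\le k}\omega_n.$$

This is arbitrarily small for suitable $U$ and $\varepsilon_0$ and large $N$.

Now average the equations $\hat{\boldsymbol\Gamma}_{i,k}\hat{\boldsymbol x}_{i,k}=\boldsymbol\psi_{i,k}$. Using $\bar{\boldsymbol\phi}_k=\bar{\boldsymbol f}-\bar q_k(\boldsymbol\mu+\boldsymbol Z_k)$ and Lemma 1,

$$\langle\hat{\boldsymbol\Gamma}_k(\hat{\boldsymbol x}_k-\boldsymbol x)\rangle=\bar q_k\big(\boldsymbol\Gamma\boldsymbol x+O(|\boldsymbol Z_k|)\big)+O(N^{-1/2}).$$

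For large $A$, the right-hand side has norm at least $\bar q_k|\boldsymbol\Gamma\boldsymbol x|/2$. Each $\hat{\boldsymbol\Gamma}_{i,k}$ has spectral norm at most $\max_j|\boldsymbol h_j|^2\le C$, and the claim follows. ∎

## Appendix E. Proof of Theorem 3

We work on $\mathcal E$. In (a) and (b) the envelope is $k^{-1/3}$. Recall that the constants of Lemmas 2 and 3 do not depend on $q_0$. We take $q_0$ so small that $u_k^-\ge u_k/2$ whenever $\bar q_k\le8q_0$.

*Part (a).* Fix a small $\tau>0$ and put $F'=F-\tau$ and $H=BG+\tau$. Choose a constant $k_0$ such that $\beta_{k_0}\le cq_0$ for all admissible sequences, with $c\le1$ as in Lemma 3. Then $\bar q_{k-1}\ge\beta_k^5$ for $k_0<k\le N$.

Take $a\le q_0/(2k_0)$. Since $|\bar q_k-\bar q_{k-1}|\le\alpha_k$, we have $\bar q_k\in[q_0/2,2q_0]$ up to round $k_0$.

Let $q_0$ and $a$ be small and $A$ large. For $k_0<k\le\min\{T(\varepsilon),N\}$, and as long as $\bar q_{k-1}\le8q_0$, (13) gives

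$$u_k^-\ge(1-H\alpha_k^2)(1-C\alpha_kd_k)u_{k-1}^-+F'\alpha_k.$$

Define $Y_k=(1-H\alpha_k^2)Y_{k-1}+F'\alpha_k$ with $Y_{k_0}=u_{k_0}^-\in[1/(4q_0),2/q_0]$. By induction,

$$u_k^-\ge Y_k\prod_{n=k_0+1}^k(1-C\alpha_nd_n)\ge(1-4Ca)Y_k.$$

If $aHY_{k_0}\le F'$, then $Y_k\ge Y_{k_0}$ for all $k\ge k_0$. For small $a$, the condition $\bar q_k\le8q_0$ therefore persists.

Let $\kappa=F'\sqrt{2BG}/(BG+H)$. Once $\alpha_k=(2BGk)^{-1/2}$, the sequence $\kappa\sqrt k$ satisfies the recursion for $Y_k$ up to a summable error $O(k^{-3/2})$. Hence $Y_k\ge\kappa\sqrt k-C'$, where $C'$ depends on $a$ and $q_0$ but not on $N$. Since $\kappa\to F/\sqrt{2BG}$ as $\tau\to0$, the bound on $T(\varepsilon)$ follows for small $\tau$, $a$ and $\varepsilon_0$. Here $A$ is taken large enough for that bound to be less than $N$.

Now let $T=T(A/\sqrt N)$. By (14), $|\boldsymbol Z_T|$ is bounded, so $|\boldsymbol Q_T|=O(N^{-1/2})$. Theorem 2 gives $T\ge cN$, so $\beta_T=O(N^{-1/2})$ by (12). Hence $\|\boldsymbol\phi_T-\boldsymbol\phi_\star\|_4=O(N^{-1/2})$. Every local state is then within $O(N^{-1/4})$ of $\boldsymbol\phi_\star$, and so lies in $\mathcal U$. The M-step is Lipschitz on $\mathcal U$, which gives centralized accuracy.

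*Part (b).* Put $\alpha=N^{-\gamma}$ and $M=\lceil3/\gamma\rceil$. For $2\le k\le N^{3\gamma}$ we have $d_k\le5/k^2$. Choose a constant $k_0$ such that $\beta_{k_0}\le q_0/4$ for large $N$; then also $\bar q_{k_0}\le2q_0$ for large $N$.

For $k\le1/\alpha$ we have $\bar q_k\ge q_0/4$. For $k>1/\alpha$ we have $\beta_k\le2\alpha$, and so $\beta_k^M\le CN^{-3}$. Thus the condition $\bar q_{k-1}\ge\beta_k^M$ holds after round $k_0$ until $\bar q_k\le1/N$.

During this period, and while $\bar q_{k-1}\le8q_0$, we apply (13). Since $B<0$ and $N^{-1/2}=o(\alpha)$,

$$u_k^-\ge(1+c\alpha^2)(1-C\alpha d_k)u_{k-1}^-.$$

The product of the second factors is at least $1-4C\alpha$. Hence $\bar q_k\le8q_0$ persists, and $\bar q_k$ reaches $1/N$ within $O(\alpha^{-2}\log N)=o(N^{3\gamma})$ rounds.

From then on $k>1/\alpha$. As long as $\bar q_{k-1}\le2/N$ and $k\le N^{3\gamma}$, (B.3) gives $|\boldsymbol Q_{k-1}|+\xi_k=o(\alpha)$. The bracket in (B.11) is then at most one, so $\bar q_k\le\bar q_{k-1}+CN^{-3}$. It follows that $\bar q_k\le2/N$ and $|\boldsymbol Q_k|=O(N^{-1/2})$ at round $\lfloor N^{3\gamma}\rfloor$.

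The remaining rounds only average. After $j$ of them, every state is within $C\sqrt N\lambda^j$ of the mean state, which equals $\boldsymbol\phi_\star+O(N^{-1/2})$. So $j=O(\log N)$ suffices.

*Part (c).* The bound $\|\boldsymbol\phi_k\|_2\le C$, as well as (B.2) and (B.3), holds for any stepsizes in $[0,1]$. The averaging rounds therefore ensure $\max_i|\boldsymbol\zeta_{i,k-1}|\le N^{-3}$ before each pulse, and they leave $\boldsymbol Q_k$ unchanged.

Suppose that $1/N\le\bar q_{k-1}\le2q_0$ at a pulse. All states then lie in $\mathcal U$, and

$$r_{i,k}=\bar q_{k-1}V_i(\bar{\boldsymbol f}-\boldsymbol Q_{k-1})+O(E_iN^{-3}).$$

Taylor's theorem gives (B.11) and (B.12) with $G$, $\beta_k$ and $d_k$ replaced by zero. The computation in Step 6 of Appendix B then gives (13) and (14) with the same replacements.

For small $q_0$ and large $A$, each pulse thus increases $u_k^-$ by at least $aF/2$, as long as $u_{k-1}\le\sqrt N/A$. In particular, $\bar q_k\le2q_0$ persists. After $O(\sqrt N/a)$ pulses we have $\bar q_k\le A/\sqrt N$, and $|\boldsymbol Z_k|$ is bounded by (14). Hence $|\boldsymbol Q_k|=O(N^{-1/2})$, and one more block of averaging gives centralized accuracy. ∎
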